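# The Number of States Needed to Predict a Noisy Individual Binary Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a machine with $S$ states predicts an individual binary sequence almost without error. We ask how many states are needed to predict the same sequence, with a fraction $\varepsilon$ of errors, when its past is seen only through a binary symmetric channel with crossover probability $p$. A polynomial in $S$ suffices, and the least degree that works for all such sequences is shown to lie between $\Lambda/2$ and $\Lambda$, where

$$\Lambda=1+\frac{p(1-p)}{(1-2p)^2\,\varepsilon(1-\varepsilon)}.$$

Hence, however weak the noise, no single polynomial increase in the number of states preserves almost perfect prediction. The lower bound holds for all finite-state predictors, including those tailored to the sequence and the channel. It also implies that, for hidden Markov processes in the worst case, a sliding window uses the optimal order of memory among all finite-state predictors.

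## 1 Introduction

Feder, Merhav and Gutman [6] measured the predictability of an individual sequence by the smallest fraction of errors attainable by finite-state (FS) machines. Weissman, Merhav and Baruch [15] extended this notion to machines that observe the sequence through a binary symmetric channel (BSC). They proved that every universal predictor of the noise-free setting remains universal in noise. In this sense, a predictor needs no modification to cope with the channel.

Both notions of predictability let the number of states grow without bound, and so they do not show what the noise costs in memory. Here we ask for this cost. If $S$ states suffice to predict a sequence almost perfectly from its clean past, how many suffice from its noisy past? In particular, is there a polynomial in $S$, possibly depending on the channel, that is always enough?

Our main result is that there is no such polynomial. For each target error $\varepsilon$, about $S^{\Lambda}$ states suffice, with $\Lambda$ as in the abstract. However, about $S^{\Lambda/2}$ states may be necessary, and $\Lambda$ grows like $1/\varepsilon$. This determines the required memory, in bits, within a factor of two for every crossover probability and every target error. We do not determine the remaining factor.

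The closest earlier results are of two kinds. The first concerns sliding windows. The comparison of Markov and FS predictors in [6], recently extended to other automata in [4], shows that a window of length proportional to $\log S$ nearly matches $S$ states. Sharan, Kakade, Liang and Valiant [14] showed that a window of length $O(\Delta^{-2}\log S)$ predicts a hidden Markov process with $S$ states to within $\Delta$ of the optimum. They also showed that this order of window length is necessary. Their lower bound leaves open whether a machine can do better by storing something other than a window. Corollary 10 below shows that it cannot, beyond a constant factor.

The second kind concerns learning with bounded memory [13]. Garg, Kothari, Liu and Raz [8] proved that noise increases the memory needed to learn a parity, and their conjecture on the optimal order was recently proved in [18], [19]. In that problem every noisy label comes with a fresh random query. Written into a sequence, the queries would be unpredictable and would outnumber the labels, so these bounds do not apply to almost perfectly predictable sequences.

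Our hard sequences come instead from the generator of Nisan and Zuckerman [12], whose usual analysis requires a key longer than the observer's memory. Noise is known to help in fooling machines with small memory [7], [9]. We show that it allows the memory to exceed the key length by any factor below $\Lambda/2$. The proof follows pairs of states, one early and one late. Such pairs also appear in the information cost of [3], where the input is i.i.d.

Sections 2 and 3 fix the notation and recall the setting. Section 4 states the main result and proves its two halves. Section 5 derives two consequences, and Section 6 lists open questions.

## 2 Notation Conventions

We write $x^n=(x_1,\ldots,x_n)$, use boldface for infinite sequences, and let $\oplus$ denote addition modulo 2. Also, $\bar a=1-a$. The binary entropy $h(\cdot)$ and the divergence $D(\cdot\|\cdot)$ are in nats, and numerical arguments of $D$ stand for Bernoulli laws. The distance between two laws always means total variation distance.

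Throughout, $0<p<1/2$ and $\theta=1-2p$. For $0<b<1$, let $P_b$ be the joint law of a Bernoulli($b$) bit $X$ and the output $Y$ of a BSC($p$) fed by $X$. Then $Y$ is Bernoulli($r$), where $r=p+\theta b$ and $r\bar r=p\bar p+\theta^2b\bar b$. We put

$$\Lambda(p,b)=\frac{r\bar r}{\theta^2 b\bar b}=1+\frac{p\bar p}{\theta^2 b\bar b}. \tag{1}$$

This is the reciprocal of the squared correlation coefficient of $X$ and $Y$. It is symmetric about $b=1/2$, and on $(0,1/2]$ it decreases from $\infty$ to $1/\theta^2$.

## 3 Finite-State Predictability With and Without Noise

An FS predictor $F$ consists of an initial state $s_1$, a next-state function $g$, and a $\{0,1\}$-valued output function $f$. When fed with $\mathbf y$, it operates by

$$\hat x_t=f(s_t),\qquad s_{t+1}=g(y_t,s_t).$$

Let $L_F(y^n,x^n)$ be the fraction of times $t\le n$ with $\hat x_t\ne x_t$. Following [6] and [15], define

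$$\pi_S(\mathbf x|\mathbf y)=\limsup_{n\to\infty}\ \min_F L_F(y^n,x^n),\qquad \pi_S(\mathbf x)=\pi_S(\mathbf x|\mathbf x), \tag{2}$$

where the minimum is over the finitely many predictors with at most $S$ states. The number $S$ need not be an integer. The limits as $S\to\infty$ are denoted by $\pi(\mathbf x|\mathbf y)$ and $\pi(\mathbf x)$.

The noisy version of $\mathbf x$ is $\mathbf Y=\mathbf x\oplus\mathbf R$, where $\mathbf R$ is i.i.d. Bernoulli($p$). The following facts are used only in Section 5.

**Theorem 1 ([15], Corollary 9 and Theorem 15)** *For every $\mathbf x$ and $F$, almost surely $L_F(Y^n,Y^n)-p-\theta L_F(Y^n,x^n)\to0$. Moreover, $\pi(\mathbf x|\mathbf Y)$ is almost surely equal to a constant $c(p,\mathbf x)$.*

Since the minimum in (2) is over a finite set, the first assertion gives, for every $S$,

$$\pi_S(\mathbf Y)=p+\theta\,\pi_S(\mathbf x|\mathbf Y)\quad\text{a.s.} \tag{3}$$

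## 4 The State Exponent

Fix $0<\varepsilon<1/2$. Call $\alpha>0$ *sufficient* if there is $\delta>0$ such that, for all large $S$ and all $\mathbf x$,

$$\pi_S(\mathbf x)\le\delta\quad\Longrightarrow\quad \pi_{S^\alpha}(\mathbf x|\mathbf Y)\le\varepsilon\ \text{ a.s.}$$

The *state exponent* $A(p,\varepsilon)$ is the infimum of the sufficient values of $\alpha$.

**Theorem 2** *For all $p,\varepsilon\in(0,1/2)$,*

$$\max\{1,\tfrac12\Lambda(p,\varepsilon)\}\ \le\ A(p,\varepsilon)\ \le\ \Lambda(p,\varepsilon). \tag{4}$$

*Discussion:* For $p=0.1$ and $\varepsilon=0.01$, the exponent lies between $7.6$ and $15.3$. It exceeds one whenever $\varepsilon\le p$, and it tends to one when $p\to0$ with $\varepsilon$ fixed.

The following heuristic explains the constant. Suppose that the predictor assigns probability $\varepsilon$ to the next bit being 1. Then one bit stored about the noisy symbol is worth at most $1/\Lambda$ bits about the clean symbol. To do better than $\varepsilon$, the predictor may have to identify the state of the noise-free machine. This takes $\log_2S$ bits of information, and therefore $\Lambda\log_2S$ bits of memory.

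The difficulty is that this exchange rate holds for memoryless inputs and fails for predictable ones. A decoder that sees a whole noisy codeword can store the message, and then every stored bit is worth a full bit. The lower bound must show that a sequential machine never gets to make such a saving, although it may know the code and have many more states than there are messages.

The two halves of (4) are Theorems 3 and 5.

### A The Upper Bound

**Theorem 3** *Every $\alpha>\Lambda(p,\varepsilon)$ is sufficient.*

Call a predictor *$n$-resetting* if it returns to its initial state after every $n$ steps, whatever the input. The construction is contained in the next lemma, which is proved in Appendix A.

**Lemma 4** *Let $0<b<1/2$, $\beta>\Lambda(p,b)$ and $\gamma>0$. There is an integer $K$ such that the following holds for all large integers $k$ and $n=Kk$. For every random binary vector $X^n$ taking at most $e^k$ values, some $n$-resetting predictor $F$ with at most $e^{\beta k}$ states satisfies*

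$$E\,L_F(X^n\oplus R^n,X^n)\le b+\gamma,$$

*where the noise $R^n$ is independent of $X^n$.*

*Proof of Theorem 3:* Choose $b<\varepsilon$ and $\beta$ with $\Lambda(p,b)<\beta<\alpha$. Put $\gamma=(\varepsilon-b)/3$ and take $K$ from Lemma 4. Choose $\nu\in(0,1/2)$ with $Kh(\nu)<1-\beta/\alpha$, and set

$$\delta=\gamma\nu/2,\qquad k=\lfloor(\alpha/\beta)\ln S\rfloor,\qquad n=Kk.$$

Then $e^{\beta k}\le S^\alpha$, and $Se^{nh(\nu)}\le e^k$ for large $S$.

Let $\pi_S(\mathbf x)\le\delta$, and cut $\mathbf x$ into epochs of length $n$. For every large $N$, some $S$-state predictor makes at most $2\delta Nn$ errors on the first $N$ clean epochs. Call an epoch *good* if it contains at most $\nu n$ of these errors. All but a fraction $\gamma$ of the $N$ epochs are good.

An epoch is determined by the predictor's state at its start and by the positions of the errors. The good epochs therefore take at most $Se^{nh(\nu)}\le e^k$ values. Applying Lemma 4 to their empirical distribution gives an $n$-resetting predictor, with at most $S^\alpha$ states, whose expected loss on the first $N$ noisy epochs is at most $b+2\gamma$.

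For each fixed $n$-resetting predictor, the losses in different epochs are independent and bounded. Hence the difference between its loss and its expected loss tends to zero almost surely. This holds simultaneously for the finitely many such predictors with at most $S^\alpha$ states. An incomplete last epoch is negligible, so $\pi_{S^\alpha}(\mathbf x|\mathbf Y)\le b+2\gamma<\varepsilon$ almost surely. □

### B The Lower Bound

**Theorem 5** *Let $0<\alpha<\max\{1,\Lambda(p,\varepsilon)/2\}$ and $\delta>0$. For every large $S$ there is a sequence $\mathbf x$ with*

$$\pi_S(\mathbf x)\le\delta\qquad\text{and}\qquad \pi_{S^\alpha}(\mathbf x|\mathbf Y)>\varepsilon\ \text{ a.s.}$$

We use two tools. The first is a version of the standard connection between samplers and extractors [17]. It turns a partly unknown key and a short seed into a block that looks Bernoulli($b$). Its proof is in Appendix B.

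**Lemma 6** *Let $0<b<1$, let $k\ge2$ and $\ell\ge1$ be integers, and put $d=\lceil3\log_2k\rceil$. There is a map $G:\{0,1\}^k\times\{0,1\}^d\to\{0,1\}^\ell$ with the following property. Let $M$ be uniform on $\{0,1\}^k$, and let $V$ be finite-valued and jointly distributed with $M$. Let $\Sigma$ be uniform on $\{0,1\}^d$ and let $X'$ consist of $\ell$ i.i.d. Bernoulli($b$) bits, with $(M,V)$, $\Sigma$ and $X'$ independent. Then for every law $Q$ on the alphabet of $V$ and every $\Gamma>0$, the distance between the laws of $(V,\Sigma,G(M,\Sigma))$ and $(V,\Sigma,X')$ is at most*

$$\frac1k+\Pr\{P(V|M)>\Gamma\,Q(V)\}+k^2\,2^{\ell-k}\,\Gamma. \tag{5}$$

The second tool states the exchange rate $1/\Lambda$ for individual outcomes. It is an instance of the hypercontractivity theory of Ahlswede and Gács [1] (see also [2]). Appendix C gives a direct proof with the constant we need.

**Lemma 7** *Let $s>1/\Lambda(p,b)$. There is $\lambda>0$ such that the following holds for all $\ell$ and all $\Delta>0$. If $(X,Y)$ has the product law $P_b^\ell$, $U$ is finite-valued, and $U-Y-X$ is a Markov chain, then*

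$$\Pr\left\{\ln\frac{P(U|X)}{P(U)}>s\ln\frac{P(U|Y)}{P(U)}+\Delta\right\}\le e^{-\lambda\Delta}.$$

We now describe the basic experiment. Fix $b\in(0,1/2)$, constants $\mu,\eta>0$ and an integer $T$. Let $\ell=\lceil\eta k\rceil$, and take $G$ from Lemma 6. Draw a key $M$ and seeds $\Sigma_1,\ldots,\Sigma_T$, uniformly and independently. The $i$th *frame* consists of $\Sigma_i$ followed by the block

$$X^{(i)}=G(M,\Sigma_i).$$

The $T$ frames are sent through the channel. Let $Y^{(i)}$ be the noisy version of $X^{(i)}$, and let $\omega_i$ be the pair formed by $\Sigma_i$ and its noisy version.

A machine with at most $2^{\mu k}$ states reads the noisy frames, starting from a fixed state $Z_0$. Its state $Z_i$ after frame $i$ is a function of $(Z_{i-1},\omega_i,Y^{(i)})$. Let $P$ denote the law of this experiment. Let $P^*$ denote the law obtained when the blocks $X^{(i)}$ are replaced by i.i.d. Bernoulli($b$) bits, independent of the seeds and the noise. For $1\le i\le j\le T$, put

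$$V_{ij}=(\omega^j,\ Z_{i-1},\ X^{(i)},\ Y^{(i)},\ Z_j).$$

Below, $o(\cdot)$ refers to $k\to\infty$ and is uniform over the machines and their starting states.

**Lemma 8** *Suppose that*

$$\mu\cdot\min\{1,\,2/\Lambda(p,b)\}+2\eta<1. \tag{6}$$

*Then, for each $i\le T$, the laws of $V_{ii}$ under $P$ and $P^*$ are at distance $o(1)$.*

*Proof:* If $\mu+2\eta<1$, this is the argument of [12]. Apply Lemma 6 to $V=(\omega^j,Z_j)$, with $\Gamma=2^{\mu k}$ and with $Q$ equal to the law of $\omega^j$ times the uniform law on the states. It shows that $X^{(j+1)}$ can be replaced by an independent Bernoulli block at a cost of $o(1)$. The assertion follows by induction on $j$.

Otherwise, choose $s>1/\Lambda(p,b)$ with

$$2s\mu+2\eta<1. \tag{7}$$

For $0\le a\le j$, let

$$\rho_{aj}=\frac{P(Z_j\,|\,Z_a,M,\omega^j)}{P^*(Z_j\,|\,Z_a,\omega^j)},$$

so that $\rho_{jj}=1$. We prove two statements together, by induction on $j$:

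- $(\mathrm I_j)$ For every $1\le i\le j$, the laws of $V_{ij}$ under $P$ and $P^*$ are at distance $o(1)$.
- $(\mathrm{II}_j)$ For every $0\le a\le j$, with $P$-probability $1-o(1)$, we have $\rho_{aj}\le2^{s\mu k}e^{(T+1+s)\sqrt k}$.

Statement $(\mathrm{II}_0)$ is trivial, and $(\mathrm I_1)$ follows from Lemma 6 with constant $V$.

*Step 1: $(\mathrm I_j)$ implies $(\mathrm{II}_j)$.* Fix $a<j$. For a state $u$, define

$$\varphi_i(u)=P^*(Z_j=u\,|\,Z_i,\omega^j),\qquad \psi_i(u)=P^*(Z_j=u\,|\,Z_{i-1},X^{(i)},\omega^j).$$

These are fixed functions of the variables on which we condition, so they can be evaluated under either law. Under both laws, $Y^{(i)}$ is obtained from $X^{(i)}$ by fresh channel noise. Therefore

$$E_P\big[\varphi_i(u)\,\big|\,M,\omega^j,Y^{(1)},\ldots,Y^{(i-1)}\big]=\psi_i(u).$$

It follows that the product

$$\Pi(u)=\prod_{i=a+1}^j\frac{\varphi_i(u)}{\psi_i(u)}\qquad(0/0=0)$$

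has conditional mean at most one, given $(Z_a,M,\omega^j)$. Hence

$$E_P\big[P(Z_j|Z_a,M,\omega^j)\,\Pi(Z_j)\big]\le E_P\sum_uP(Z_j=u|Z_a,M,\omega^j)\,\Pi(u)\le1 .$$

Write $\varphi_i$ and $\psi_i$ for the values at $u=Z_j$. They are positive, because the channel can produce every output from every input, and $\varphi_j=1$. By Markov's inequality, with $P$-probability at least $1-e^{-\sqrt k}$,

$$\ln\rho_{aj}\le\sqrt k-\ln\big(\varphi_a\Pi(Z_j)\big)=\sqrt k+\sum_{i=a+1}^j\ln\frac{\psi_i}{\varphi_{i-1}}. \tag{8}$$

Each summand in (8) is a function of a single $V_{ij}$, so it can be estimated under $P^*$. Under that law, given $(\omega^j,Z_{i-1})$, the pair $(X^{(i)},Y^{(i)})$ has law $P_b^\ell$, and $Z_j-Y^{(i)}-X^{(i)}$ is a Markov chain. Lemma 7 shows that, with $P^*$-probability $1-o(1)$,

$$\ln\frac{\psi_i}{\varphi_{i-1}}\le s\ln\frac{\varphi_i}{\varphi_{i-1}}+\sqrt k. \tag{9}$$

Since there are at most $2^{\mu k}$ states, we also have, with $P^*$-probability at least $1-e^{-\sqrt k}$,

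$$\varphi_a\ge2^{-\mu k}e^{-\sqrt k}. \tag{10}$$

Event (9) is determined by $V_{ij}$, and event (10) by $V_{a+1,j}$. By $(\mathrm I_j)$, each of them has $P$-probability $1-o(1)$. There are at most $T+1$ such events, so their intersection also has $P$-probability $1-o(1)$.

Substitute (9) into (8). The terms $\ln(\varphi_i/\varphi_{i-1})$ sum to $\ln(1/\varphi_a)$, and (10) then gives $(\mathrm{II}_j)$.

*Step 2: $(\mathrm I_j)$ and $(\mathrm{II}_0),\ldots,(\mathrm{II}_j)$ imply $(\mathrm I_{j+1})$.* Fix $i\le j$ and put $V=V_{ij}$. The state $Z_i$ is a function of $V$, and the noisy blocks are independent given $(M,\omega^j)$. Thus

$$P(V|M)=P(\omega^j)\,P(Z_{i-1}|M,\omega^{i-1})\,1\{X^{(i)}=G(M,\Sigma_i)\}\,P(Y^{(i)}|X^{(i)})\,P(Z_j|Z_i,M,\omega^j).$$

Compare this with the law

$$Q(V)=P(\omega^j)\,P^*(Z_{i-1}|\omega^{i-1})\,2^{-\ell}\,P(Y^{(i)}|X^{(i)})\,P^*(Z_j|Z_i,\omega^j).$$

By $(\mathrm{II}_{i-1})$ and $(\mathrm{II}_j)$, with $P$-probability $1-o(1)$,

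$$\frac{P(V|M)}{Q(V)}=2^\ell\,\rho_{0,i-1}\,\rho_{ij}\le2^{(\eta+2s\mu)k+o(k)}. \tag{11}$$

Take the right-hand side as $\Gamma$. By (7), the bound (5) is $o(1)$. Together with $(\mathrm I_j)$, this shows that the laws of

$$(V_{ij},\Sigma_{j+1},X^{(j+1)})$$

under $P$ and $P^*$ are at distance $o(1)$. Both $V_{i,j+1}$ and $V_{j+1,j+1}$ are obtained from this triple by adding fresh channel noise and running the machine for one frame. This operation is the same under the two laws, so $(\mathrm I_{j+1})$ follows. □

*Proof of Theorem 5:* Choose $b\in(\varepsilon,1/2)$, $\mu>\alpha$ and $\eta>0$ satisfying (6). Decrease $\delta$, if necessary, so that $(1-\delta)b>\varepsilon$.

We must deliver the key to the noise-free predictor without revealing it through the channel. For this we use coset coding [16] with a linear hash [10]. Choose an integer $w$ with $(p^2+\bar p^2)^w\le1/4$, and let $R$ consist of $wk$ noise bits. For a uniformly random binary $k\times wk$ matrix $H$, the expected collision probability of $HR$ is at most $2^{-k}+4^{-k}$. Fix a matrix that satisfies this bound. By the Cauchy–Schwarz inequality, $HR$ is within distance $2^{-k/2}$ of uniform.

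Let the *header* $W$ be uniform on $\{0,1\}^{wk}$, and set $M=HW$. The noisy header $W\oplus R$ is independent of $R$, and $M=H(W\oplus R)\oplus HR$. Hence, given the noisy header, $M$ is within distance $2^{-k/2}$ of uniform.

An *epoch* consists of a header followed by $T$ frames with key $M=HW$, where $T>w/(\eta\delta)$ is fixed. Its length is $n=wk+T(d+\ell)$. For large $k$, the header and the seeds occupy at most a fraction $\delta$ of it. Let $\mathbf X$ be a concatenation of independent epochs.

A noise-free predictor can keep its position in the epoch, accumulate $HW$ in a $k$-bit register, and hold the current seed. It then errs only on headers and seeds, and it has

$$S_k=n2^{k+d}=2^{k+O(\log k)}$$

states. Given $S$, let $k$ be the largest integer with $S_k\le S$. Every realization $\mathbf x$ of $\mathbf X$ then satisfies $\pi_S(\mathbf x)\le\delta$, and $S^\alpha\le2^{\mu k}$ for large $S$.

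Now consider any predictor with at most $S^\alpha$ states, fed with the noisy sequence. Condition on all earlier epochs, clean and noisy, and on the current noisy header. This fixes $Z_0$. Up to distance $2^{-k/2}$, the rest of the epoch is the experiment of Lemma 8.

The errors on the block $X^{(i)}$ are determined by $V_{ii}$. Under $P^*$, every bit of this block is independent of the observations preceding it, and is therefore mispredicted with probability at least $b$. By Lemma 8, the conditional expected fraction of errors in the epoch is at least $(1-\delta)b-o(1)$. For large $k$, this exceeds a constant larger than $\varepsilon$.

Apply the strong law for bounded martingale differences to each of the finitely many predictors. It gives $\pi_{S^\alpha}(\mathbf X|\mathbf Y)>\varepsilon$ almost surely. By Fubini's theorem, almost every realization $\mathbf x$ has the required properties. □

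## 5 Two Consequences

The first consequence answers the question posed in the introduction. Every polynomial budget of states leaves an error floor, even on sequences that larger machines predict almost perfectly in noise.

**Corollary 9** *Let $\alpha\ge1$, and let $\varepsilon\in(0,1/2)$ satisfy*

$$\varepsilon(1-\varepsilon)<\frac{p(1-p)}{(1-2p)^2(2\alpha-1)}.$$

*There are sequences $\mathbf x_S$ such that $\pi_S(\mathbf x_S)\to0$ and $c(p,\mathbf x_S)\to0$ as $S\to\infty$, while $\pi_{S^\alpha}(\mathbf x_S|\mathbf Y)>\varepsilon$ almost surely for all large $S$.*

*Proof:* The hypothesis says that $\alpha<\Lambda(p,\varepsilon)/2$. Apply Theorem 5, letting $\delta$ tend to zero sufficiently slowly with $S$. For every $\varepsilon'\in(0,1/2)$, Theorem 3 gives $c(p,\mathbf x_S)\le\varepsilon'$ for all large $S$. □

The second consequence concerns ordinary prediction of an observed process. It extends the lower bound of [14, Proposition 3] from sliding windows to arbitrary FS predictors, with performance measured by the fraction of errors.

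**Corollary 10** *Let $0<\Delta<1/2$ and $0<\alpha<1/(8\Delta^2)$. For every large $S$ there is a binary hidden Markov process $\mathbf Y$, with at most $S$ hidden states, such that*

$$\pi_{S^\alpha}(\mathbf Y)>\pi(\mathbf Y)+\Delta\quad\text{a.s.}$$

*Proof:* Choose $\theta\in(2\Delta,1)$ and $\alpha'$ with $\alpha<\alpha'<1/(2\theta^2)$, and put $p=(1-\theta)/2$. Choose $0<\varepsilon'<\varepsilon<1/2$ with $\theta(\varepsilon-\varepsilon')>\Delta$. Let $\delta$ be supplied by Theorem 3 for the target error $\varepsilon'$ and some sufficient exponent.

Since $\Lambda(p,\varepsilon)\ge1/\theta^2$, we may construct $\mathbf X$ as in the proof of Theorem 5, with parameters $\alpha'$, $\delta$ and $S/2$. The state of the noise-free predictor, together with the next clean bit, is a Markov chain with at most $S$ states. Thus the noisy version $\mathbf Y$ of $\mathbf X$ is a hidden Markov process of the required size.

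For large $S$ we have $S^\alpha\le(S/2)^{\alpha'}$. By (3), almost surely

$$\pi(\mathbf Y)\le p+\theta\varepsilon'\qquad\text{and}\qquad\pi_{S^\alpha}(\mathbf Y)>p+\theta\varepsilon .\qquad\square$$

Coming within $\Delta$ of the optimal error may therefore require $(1-o(1))\log_2S/(8\Delta^2)$ bits of memory. The sliding window of [14] achieves this accuracy with $O(\Delta^{-2}\log S)$ bits.

## 6 Conclusion and Future Directions

We have determined, within a factor of two, how much a BSC multiplies the memory needed to predict an almost perfectly predictable individual sequence. For every fixed channel, the multiplier is of order $1/\varepsilon$ as the target error $\varepsilon$ tends to zero.

The main open question is the exact value of $A(p,\varepsilon)$. The factor of two enters only in (11), where the key must remain uncertain given two states of the machine. A predictor holds only one state at a time, and we conjecture that $A(p,\varepsilon)=\Lambda(p,\varepsilon)$. A second question is whether the number of states in Theorem 3 suffices for a machine that is told only an upper bound on $p$. A positive answer would be a finite-memory counterpart of the twofold universality in [15].

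## Appendix A

*Proof of Lemma 4:* The predictor keeps a very weak description of each noisy bit that it cannot yet predict well. The efficiency of weak descriptions was studied by Erkip and Cover [5] (see also [2]). We store the descriptions by the method of Li and El Gamal [11]. All estimates below are uniform in the law of $X^n$.

*The description of one bit.* Let $a\in[b,1-b]$, let $(X,Y)\sim P_a$, and put $r=p+\theta a$. Define

$$\xi=\frac{Y-r}{\sqrt{r\bar r}},\qquad \zeta=E[\xi|X]=\frac{\theta(X-a)}{\sqrt{r\bar r}}. \tag{A.1}$$

Both variables have mean zero and are bounded by $1/\sqrt{p\bar p}$ in absolute value. Moreover, $E\xi^2=1$ and $E\zeta^2=1/\Lambda(p,a)\ge1/\Lambda(p,b)$. For $0<\tau\le\sqrt{p\bar p}/2$, put

$$\phi(v)=\sum_{u=\pm1}\frac{1+\tau uv}{2}\ln(1+\tau uv),\qquad I_Y(a)=E\phi(\xi),\qquad I_X(a)=E\phi(\zeta).$$

Fix $\beta'$ with $\Lambda(p,b)<\beta'<\beta$. Since $\phi(v)=\tau^2v^2/2+O(\tau^4)$ uniformly on the relevant interval, we can fix $\tau$ and $\kappa>0$ such that

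$$I_Y(a)\le\beta'I_X(a),\qquad I_X(a)\ge\kappa\qquad\text{for all }a\in[b,1-b]. \tag{A.2}$$

For other values of $a$, set $I_X(a)=I_Y(a)=0$. Take $K=\lceil1/(\kappa\gamma)\rceil$.

*The sequence of descriptions.* Let $Y^n=X^n\oplus R^n$. We define $U_1,\ldots,U_n\in\{-1,1\}$ recursively. Put $a_t=\Pr\{X_t=1|U^{t-1}\}$, and call time $t$ *active* if $a_t\in[b,1-b]$. At an active time, define $\xi_t$ and $\zeta_t$ from $(X_t,Y_t)$ by (A.1), with $a=a_t$. At other times, put $\xi_t=\zeta_t=0$. Let

$$\Pr\{U_t=u|X^n,Y^n,U^{t-1}\}=(1+\tau u\xi_t)/2. \tag{A.3}$$

Since $R_t$ is independent of $(X^n,U^{t-1})$, we have

$$\Pr\{U_t=u|X^n,U^{t-1}\}=(1+\tau u\zeta_t)/2,\qquad \Pr\{U_t=u|U^{t-1}\}=1/2.$$

Thus $U^n$ is uniform. Define

$$\imath_X=\ln\big(2^nP(U^n|X^n)\big)=\sum_t\ln(1+\tau U_t\zeta_t),\qquad \imath_Y=\ln\big(2^nP(U^n|Y^n)\big)=\sum_t\ln(1+\tau U_t\xi_t).$$

We claim that

$$\Big\|\imath_X-\sum_tI_X(a_t)\Big\|_2=O(\sqrt n),\qquad \Big\|\imath_Y-\sum_tI_Y(a_t)\Big\|_2=O(\sqrt n). \tag{A.4}$$

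Indeed, $\imath_X-\sum_t\phi(\zeta_t)$ is a sum of bounded martingale differences for the filtration $\sigma(X^n,U^t)$. Given $U^{t-1}$, the variable $\zeta_t$ has mean zero and takes at most two values. Hence $\phi(\zeta_t)=I_X(a_t)+\chi_t\zeta_t$, where $\chi_t$ is a function of $U^{t-1}$ bounded by the Lipschitz constant of $\phi$. Finally,

$$\tau\sum_t\chi_t\zeta_t=\sum_t\chi_tU_t-\sum_t\chi_t(U_t-\tau\zeta_t).$$

The two sums on the right consist of bounded martingale differences for $\sigma(U^t)$ and $\sigma(X^n,U^t)$, respectively. This proves the first estimate in (A.4). The same argument, with $Y^n$ and $\xi_t$ in place of $X^n$ and $\zeta_t$, proves the second.

Now $\imath_X=\ln[P(X^n|U^n)/P(X^n)]\le-\ln P(X^n)$, and $X^n$ takes at most $e^k$ values. Therefore

$$\sum_tE\,I_X(a_t)=E\,\imath_X\le k,\qquad \Pr\{\imath_X>k+\sqrt k\}\le e^{-\sqrt k}.$$

By the first inequality and (A.2), the expected number of active times is at most $k/\kappa$. Consequently,

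$$\frac1n\sum_tE\min\{a_t,\bar a_t\}\le b+\frac1{2\kappa K}\le b+\frac\gamma2. \tag{A.5}$$

The second inequality, together with (A.2), (A.4) and Chebyshev's inequality, gives

$$\Pr\{\imath_Y>\beta'k+k^{2/3}\}=o(1). \tag{A.6}$$

*Storing the descriptions.* Divide the $n$ times into $B=O(\sqrt k)$ consecutive blocks, of lengths $\ell_j\le\ell=\lceil\sqrt k\rceil$. Let $Q_j$ be the law of the $j$th block of descriptions prescribed by (A.3). It depends only on the earlier descriptions and on the noisy bits of block $j$.

Take independent unit exponential variables $\Theta_{j,u}$, for $j\le B$ and $u\in\{-1,1\}^{\ell_j}$. At the end of block $j$, select

$$U^{(j)}=\arg\min_u\ \Theta_{j,u}/Q_j(u),$$

and let $J_j$ be the rank of $\Theta_{j,U^{(j)}}$, in increasing order, among the variables of block $j$.

Condition on $X^n$, $Y^n$ and the exponential variables of the earlier blocks. Then $U^{(j)}$ has law $Q_j$, and the minimum ratio is an independent unit exponential variable. Given that $U^{(j)}=u$ and that the minimum equals $v$, each other variable $\Theta_{j,u'}$ is distributed as $Q_j(u')v$ plus a unit exponential. It therefore falls below $\Theta_{j,u}=Q_j(u)v$ with probability at most $Q_j(u)v$. Under this conditioning,

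$$E[J_j\,|\,U^{(j)}]\le1+e^{\imath_j},\qquad\text{where }e^{\imath_j}=2^{\ell_j}Q_j(U^{(j)}).$$

Also, $\Pr\{e^{\imath_j}<1/k\}\le1/k$. By Markov's inequality and a union bound, with probability at least $1-2B/k$ we have

$$J_j\le k(1+e^{\imath_j})\le2k^2e^{\imath_j}\qquad\text{for all }j.$$

The selected descriptions have the joint law (A.3), and $\sum_j\imath_j=\imath_Y$. By (A.6), with probability $1-o(1)$,

$$\prod_jJ_j\le\Gamma,\qquad\text{where }\Gamma=\exp(\beta'k+2k^{2/3}). \tag{A.7}$$

*The predictor.* For fixed values of the exponential variables, the machine stores the time modulo $n$, the noisy bits of the current block, and the ranks of the completed blocks. The ranks determine the earlier descriptions, so the machine can compute the next rank. If the product of the ranks exceeds $\Gamma$, it discards them and predicts 0 until it resets at time $n$.

The number of rank lists of any given length with product at most $\Gamma$ is at most

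$$\Gamma\Big(\sum_{J\le2^\ell}\frac1J\Big)^B\le\Gamma(1+\ell)^B .$$

The number of states is therefore at most $n2^\ell\big(\Gamma(1+\ell)^B+1\big)$, which is at most $e^{\beta k}$ for large $k$.

As long as it has not discarded the ranks, the machine predicts $X_t$ by the Bayes rule, under (A.3), based on the descriptions of the completed blocks and the past noisy bits of the current block. Given these data, the rest of $U^{t-1}$ is conditionally independent of $X_t$. This rule is thus at least as good as the Bayes rule based on $U^{t-1}$.

By (A.5) and (A.7), the expected loss, averaged over the exponential variables, is at most $b+\gamma/2+o(1)$. Some fixed choice of these variables gives the required deterministic predictor. □

## Appendix B

*Proof of Lemma 6:* Draw all bits of all the values $G(m,\sigma)$ independently, according to the Bernoulli($b$) law. For a set $\mathcal T\subseteq\{0,1\}^d\times\{0,1\}^\ell$, call a key $m$ *bad for $\mathcal T$* if

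$$\Pr\{(\Sigma,G(m,\Sigma))\in\mathcal T\}>\Pr\{(\Sigma,X')\in\mathcal T\}+1/k,$$

where the probabilities are over $\Sigma$ and $X'$ only. By Hoeffding's inequality, each key is bad with probability at most $\exp(-2^{d+1}/k^2)$, independently of the other keys.

Put $L=k^22^\ell$, so that $kL\le2^{d+\ell}$. The probability that some $\mathcal T$ has at least $L$ bad keys is at most

$$2^{2^{d+\ell}}\cdot2^{kL}\cdot\exp(-2^{d+1}L/k^2)\le(4/e^2)^{2^{d+\ell}}<1.$$

Fix a map $G$ for which every $\mathcal T$ has fewer than $L$ bad keys.

Consider any event for the triples in the lemma, and let $\mathcal T_v$ be its section at $V=v$. Its probability for the first triple exceeds its probability for the second by at most $1/k+\Pr\{M\text{ is bad for }\mathcal T_V\}$. Finally,

$$\Pr\{M\text{ is bad for }\mathcal T_V,\ P(V|M)\le\Gamma Q(V)\}\le\sum_vL\,2^{-k}\,\Gamma Q(v)=k^22^{\ell-k}\Gamma .$$

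This proves (5). □

## Appendix C

*Proof of Lemma 7:* We begin with a single pair $(X,Y)\sim P_b$. Put $r=p+\theta b$ and $v=b\bar b/(r\bar r)$, and write $\Lambda=\Lambda(p,b)=1/(\theta^2v)$. The posterior probabilities of $X=1$, given $Y=1$ and $Y=0$, are

$$a_1=b\bar p/r,\qquad a_0=bp/\bar r .$$

They satisfy $a_1\bar a_0=\bar p^2v$ and $a_0\bar a_1=p^2v$, and hence $a_1-a_0=\theta v$.

For $q\in[0,1]$, let $a=a(q)=qa_1+\bar qa_0$. By the Cauchy–Schwarz inequality,

$$a\bar a\ge q\bar q\big(\sqrt{a_1\bar a_0}+\sqrt{a_0\bar a_1}\big)^2=q\bar qv .$$

Therefore

$$\frac{d^2}{dq^2}D(a(q)\|b)=\frac{\theta^2v^2}{a\bar a}\le\frac{1}{\Lambda q\bar q}=\frac1\Lambda\,\frac{d^2}{dq^2}D(q\|r).$$

Both divergences vanish at $q=r$, together with their first derivatives. It follows that

$$D(a(q)\|b)\le D(q\|r)/\Lambda. \tag{C.1}$$

Now let $Q$ be any law on $\{0,1\}^2$. Put $q=Q(Y=1)$, $a'=Q(X=1)$ and $a=a(q)$. The chain rule and the data processing inequality give

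$$D(a'\|a)\le D(Q\|P_b)-D(q\|r). \tag{C.2}$$

Moreover,

$$D(a'\|b)=D(a'\|a)+D(a\|b)+(a'-a)\ln\frac{a\bar b}{\bar ab}.$$

Since $a$ and $b$ lie in $[a_0,a_1]\subset(0,1)$, the last term is at most a constant times $|a'-a|\,|a-b|$. By Pinsker's inequality and the inequality of arithmetic and geometric means, it is at most

$$(s\Lambda-1)D(a\|b)+C\,D(a'\|a),$$

where $C$ depends only on $p$, $b$ and $s$. Choose $\lambda>0$ with $\lambda(1+C)\le1$ and $\lambda s<1$. Then (C.1) and (C.2) yield

$$\lambda D(a'\|b)+(1-\lambda s)D(q\|r)\le D(Q\|P_b). \tag{C.3}$$

For positive functions $\psi$ and $\varphi$, the Gibbs variational formula and (C.3) give

$$\begin{aligned}\ln E\big[\psi(X)^\lambda\varphi(Y)^{1-\lambda s}\big]&=\max_Q\big\{\lambda E_Q\ln\psi+(1-\lambda s)E_Q\ln\varphi-D(Q\|P_b)\big\}\\&\le\lambda\ln E\psi(X)+(1-\lambda s)\ln E\varphi(Y).\end{aligned}$$

Thus, by continuity, for all nonnegative $\psi$ and $\varphi$,

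$$E\big[\psi(X)^\lambda\varphi(Y)^{1-\lambda s}\big]\le(E\psi(X))^\lambda\,(E\varphi(Y))^{1-\lambda s}. \tag{C.4}$$

Integrating out one coordinate pair at a time extends (C.4) to $(X,Y)\sim P_b^\ell$.

For each $u$ with $P(u)>0$, apply (C.4) to $\psi(X)=P(u|X)$ and $\varphi(Y)=P(u|Y)$, both of which have mean $P(u)$. Using the Markov property, we obtain

$$E\left[\Big(\frac{P(U|X)}{P(U)}\Big)^{\lambda}\Big(\frac{P(U|Y)}{P(U)}\Big)^{-\lambda s}\right]=\sum_uP(u)^{\lambda s-\lambda}\,E\big[P(u|X)^\lambda P(u|Y)^{1-\lambda s}\big]\le\sum_uP(u)=1.$$

Markov's inequality completes the proof. □
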